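# Weak Submodularity on Atomic Sets With and Without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Negahban showed that a restricted strongly concave, restricted smooth objective is weakly submodular on sufficiently incoherent atoms. We improve their theorem in two directions. Under incoherence, we determine the best possible factor in the submodularity ratio. For $s$ new atoms it stays positive up to coherence $1/s$, where the earlier bound required coherence below $1/(25s^2)$. We then remove the incoherence hypothesis for a class of atomic sets that includes Gabor atoms, analytic wavelets and damped exponentials. On these sets, a constant fraction of the joint gain of any atoms, however close together, is matched by the individual gains of an incoherent family. This gives constant-factor guarantees for greedy algorithms against the unrestricted $r$-atom optimum, and linear convergence for damped exponentials.

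## 1 Background and Definitions

Many estimation problems ask for a good model made of few simple pieces, such as coordinates, rank-one matrices, wave packets, or the modes of a linear system. Atomic sets give these problems a common language.

Throughout, $V$ is a real or complex separable Hilbert space, and inner products are linear in the first argument. Spans are taken over the field of $V$, and $P_L$ is the orthogonal projection onto $\mathbf{span}(L)$.

**Definition 1.1 (Atomic Sets, Incoherence)** *An atomic set $\mathcal A\subset V$ is a set of unit vectors, called atoms. We identify atoms that are scalar multiples of each other. A set of atoms is $\varepsilon$-incoherent if $|\langle v,v'\rangle|\le\varepsilon$ for any two distinct members. We write $\|u\|_*=\sup_{a\in\mathcal A}|\langle u,a\rangle|$.*

The goal is to maximize a differentiable $f:V\to\mathbb R$ over linear combinations of $r$ atoms.

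**Definition 1.2 (Restricted Strong Concavity, Restricted Smoothness)** *Let $D(x,y)=f(x)+\operatorname{Re}\langle\nabla f(x),y-x\rangle-f(y)$. We denote by $m_j$ and $M_j$ the best constants such that*

$$\frac{m_j}{2}\|y-x\|^2\le D(x,y)\le\frac{M_j}{2}\|y-x\|^2$$

*whenever $x,y$ lie in the span of a common set of at most $j$ atoms. We denote by $\tilde M_1$ the best upper constant when $x\in\mathbf{span}(\mathcal A)$ and $y-x$ is a multiple of one atom. Constants appearing in a statement are assumed positive and finite.*

For finite $L\subset\mathcal A$, let $B^{(L)}$ maximize $f$ over $\mathbf{span}(L)$, and put

$$g(L)=f(B^{(L)})-f(0),\qquad \Delta(S\mid L)=g(L\cup S)-g(L),\qquad g_r^*=\sup_{|S|\le r}g(S).$$

**Definition 1.3 (Submodularity Ratio [2])** *When $\Delta(S\mid L)>0$, set*

$$\gamma_{L,S}=\frac{\sum_{v\in S}\Delta(v\mid L)}{\Delta(S\mid L)}.$$

Write $k=|L|$ and $s=|S|$. Elenberg et al. [3] bounded this ratio by the inverse restricted condition number for coordinate vectors, and Khanna et al. [7] treated orthogonal rank-one matrices. For general real atomic sets, the main theorem of Zhang and Negahban [13] reads

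$$\gamma_{L,S}\ge\frac{1-5s\sqrt\varepsilon}{1+3\sqrt s(k+s)\sqrt\varepsilon}\cdot\frac{m_{k+s}}{\tilde M_1}\tag{1.1}$$

when $S$ is $\varepsilon$-incoherent both internally and with $L$. Their proof uses incoherence with an arbitrary orthonormal basis of $\mathbf{span}(L)$, that is, $\|P_Lv\|\le\varepsilon$ for $v\in S$. We adopt this reading, because incoherence with the individual atoms of $L$ is not enough (Proposition 3.2).

In a continuous atomic set, nothing forces the best atoms to be incoherent. Two nearby atoms can combine into a derivative that correlates with neither. Indeed, take $L=\emptyset$, $S=\{v_1,v_2\}$ with $\langle v_1,v_2\rangle\ge 0$, and $f(x)=-\frac12\|x-(v_1-v_2)\|^2$. Then $\gamma_{L,S}=1-\langle v_1,v_2\rangle$, which can be arbitrarily small.

A greedy algorithm, however, may use atoms outside $S$. The following relaxation allows for this.

**Definition 1.4 (Replacement Ratio)** *For $q\ge1$ and $0<\varepsilon\le1$, set*

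$$\Gamma_{L,S}(q,\varepsilon)=\sup\left\{\frac{\sum_{v\in T}\Delta(v\mid L)}{\Delta(S\mid L)}\ :\ T\subset\mathcal A\text{ is }\varepsilon\text{-incoherent},\ |T|\le q\right\}.$$

The greedy analysis in [13] also replaces the optimal atoms by incoherent ones, but takes the existence of a suitable replacement for granted. Zhang [12] later stated greedy guarantees in terms of an atomic condition number, which has to be bounded separately for each atomic set. The classical rates for arbitrary dictionaries [1] depend on the $\ell^1$ norm of the comparator's coefficients, which can blow up as its atoms merge. We will construct the replacement from the following property.

**Condition 1.5 (Splitting Condition)** *An atomic set $\mathcal A=\{a_w\}_{w\in W}$ splits with constant $K$ if there are a measure $\mu$ on $W$, vectors $b_w,c_w$ in Hilbert spaces $V_1,V_2$, and a linear map $H:\mathbf{span}(\mathcal A)\to V_1\otimes V_2$ with the properties below. The three families are measurable in $w$, and $\check x(w):=\langle Hx,b_w\otimes c_w\rangle$.*

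1. *$Ha$ has rank at most one for every atom $a$, and $\|Hx\|\le\|x\|$ for all $x$.*
2. *$\int|\langle y,b_w\rangle|^2d\mu\le\sqrt K\|y\|^2$ for all $y\in V_1$, and likewise for $c_w$ on $V_2$.*
3. *$\int|\check x|^2d\mu\le\|x\|^2$, and $\langle x,u\rangle=\int\check x(w)\langle a_w,u\rangle\,d\mu$ for all $u\in V$.*

*In this case we put*

$$\operatorname{vol}(\varepsilon)=\sup_{a\in\mathcal A}\mu\{w:|\langle a_w,a\rangle|\ge\varepsilon\},\qquad K_\varepsilon=K+\operatorname{vol}(\varepsilon).$$

Our second condition says that projecting away the selected atoms leaves a copy of the original atomic set.

**Condition 1.6 (Renewal Condition)** *For every finite $L\subset\mathcal A$ there are a linear isometry $U$ of $V$ onto $\mathbf{span}(L)^\perp$ and scalars $\omega(a)$ such that $a-P_La=\omega(a)\,Ua$ for every atom $a$. Moreover, the atoms with $\omega(a)\ne0$ are dense in $\mathcal A$.*

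Section 5 verifies the following examples. The last one also satisfies the Renewal Condition.

| Atomic set | $K$ | Bound on $\operatorname{vol}(\varepsilon)$ |
|---|---|---|
| Gaussian Gabor atoms on $\mathbb R^n$ | $4^n$ | $(2\log(1/\varepsilon))^n/n!$ |
| Symmetric rank-one tensors over $\mathbb C^n$, any order | $4^{n-1}$ | $\varepsilon^{-2}$ |
| Cauchy wavelets of order $\alpha>2$ | $(2+\frac{2}{\alpha-2})^2$ | $\varepsilon^{-2}$ |
| Damped complex exponentials | $\pi^2$ | $\varepsilon^{-2}-1$ |

**Our Contributions:** First, we replace the factor in (1.1) by $(1+\varepsilon)(1-s\varepsilon)$ and prove that it is optimal. Second, under the Splitting Condition we bound the replacement ratio for *arbitrary* $L$ and $S$ by a constant times $m_{k+s}/\tilde M_1$. Third, under the Renewal Condition we show that $s$ replacement atoms suffice, however large $L$ is. To our knowledge, the resulting greedy guarantees are the first constant-factor guarantees for these atomic sets that assume neither separation of the optimal atoms nor a bound on their coefficients.

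The first improvement is elementary. It combines the gradient estimates of [3] with the projected Gram matrices of [2], and the eigenvalue estimate for pairwise incoherent atoms appears in [5]. The other two are the main results.

They rest on a classical idea: a short sum of kernels defines a Hankel operator of low rank, whose trace norm controls an $L^1$ norm. Lemma 2.2 is an abstract form of estimates of this kind due to Peller [9] and Janson, Peetre and Rochberg [6], and is related to Pekarskii's inequalities for rational functions [8]. Shah et al. [11] used the same connection for atomic norm regularization. The Renewal Condition abstracts the Blaschke factorization behind adaptive Fourier decomposition [10].

## 2 A Few Technical Lemmas

We first reduce marginal gains to linear algebra, as in [3].

**Lemma 2.1 (Gains and Gradients)** *Let $|L|\le k$, $|S|\le s$ and $G=\nabla f(B^{(L)})$. Then $G\perp\mathbf{span}(L)$, and for every atom $a$,*

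$$\frac{\|P_{L\cup S}G\|^2}{2M_{k+s}}\le\Delta(S\mid L)\le\frac{\|P_{L\cup S}G\|^2}{2m_{k+s}},\qquad \Delta(a\mid L)\ge\frac{|\langle G,a\rangle|^2}{2\tilde M_1}.$$

*Proof of Lemma 2.1:* Orthogonality is the first-order condition for $B^{(L)}$. For $h\in\mathbf{span}(L\cup S)$,

$$\operatorname{Re}\langle G,h\rangle-\tfrac{M_{k+s}}2\|h\|^2\le f(B^{(L)}+h)-f(B^{(L)})\le\operatorname{Re}\langle G,h\rangle-\tfrac{m_{k+s}}2\|h\|^2.$$

Maximizing each expression over $h$ gives the first two bounds. For the last, apply one-atom smoothness with $h=\langle G,a\rangle a/\tilde M_1$. ■

**Lemma 2.2 (Stable Re-expansion)** *Suppose $\mathcal A$ splits with constant $K$, and let $R$ be any set of at most $q$ atoms. Then*

$$\int|\check x|\,d\mu\le\sqrt{Kq}\,\|x\|\quad\text{for }x\in\mathbf{span}(R),\qquad \|P_Ru\|\le\sqrt{Kq}\,\|u\|_*\quad\text{for }u\in V.$$

*Proof of Lemma 2.2:* By property 1, $Hx$ has a singular value decomposition $\sum_{i}\kappa_i\,y_i\otimes z_i$ with at most $q$ terms and $\sum\kappa_i^2\le\|x\|^2$. Cauchy–Schwarz and property 2 give

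$$\int|\check x|\,d\mu\le\sum_i\kappa_i\int|\langle y_i,b_w\rangle|\,|\langle z_i,c_w\rangle|\,d\mu\le\sqrt K\sum_i\kappa_i\le\sqrt{Kq}\,\|x\|.$$

Property 3 then gives $|\langle x,u\rangle|\le\sqrt{Kq}\,\|x\|\|u\|_*$. Take the supremum over unit $x\in\mathbf{span}(R)$. ■

Thus $x$ has a well-behaved expansion over the whole atomic set, even when its coefficients in $R$ are huge. To extract an incoherent family, we use a version of the selection routine of [13] with precision $\beta\in(0,1)$. The value $\beta=1$ is also allowed whenever the suprema are attained.

**Algorithm 1** AtomBasis$(u,q,\varepsilon,\beta)$

1. Set $\mathcal A_1=\mathcal A$.
2. For $i=1,\dots,q$, stop if $\mathcal A_i$ is empty. Otherwise choose $v_i\in\mathcal A_i$ with $|\langle u,v_i\rangle|\ge\beta\sup_{a\in\mathcal A_i}|\langle u,a\rangle|$, and set $\mathcal A_{i+1}=\{a\in\mathcal A_i:|\langle a,v_i\rangle|<\varepsilon\}$.
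3. Return the chosen atoms.

**Lemma 2.3 (Incoherent Replacement)** *Suppose $\mathcal A$ splits, and let $T$ be the output of AtomBasis$(u,q,\varepsilon,\beta)$. For every set $R$ of at most $q$ atoms,*

$$\sum_{v\in T}|\langle u,v\rangle|^2\ge\frac{\beta^2}{K_\varepsilon}\|P_Ru\|^2.$$

*Proof of Lemma 2.3:* Let $h_i=\sup_{a\in\mathcal A_i}|\langle u,a\rangle|$. After an early stop, put $\mathcal A_i=\emptyset$ and $h_i=0$. Then $h_1\ge\dots\ge h_q\ge0$.

The sets $W_i=\{w:a_w\in\mathcal A_i\setminus\mathcal A_{i+1}\}$, for $i<q$, are disjoint and have measure at most $\operatorname{vol}(\varepsilon)$. If $w$ lies in none of them, then $a_w\in\mathcal A_q$. Hence, for every $w$,

$$|\langle u,a_w\rangle|\le h_q+\sum_{i<q}(h_i-h_q)\mathbf 1_{W_i}(w).$$

Let $x\in\mathbf{span}(R)$ be a unit vector, and integrate this inequality against $|\check x|$. We use Lemma 2.2 on the constant term and $\int|\check x|^2d\mu\le1$ on the sum:

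$$\begin{aligned}|\langle x,u\rangle|&\le\sqrt K\,\sqrt q\,h_q+\sqrt{\operatorname{vol}(\varepsilon)}\Big(\sum_{i<q}(h_i-h_q)^2\Big)^{1/2}\\&\le\sqrt{K_\varepsilon}\Big(qh_q^2+\sum_{i<q}(h_i-h_q)^2\Big)^{1/2}\\&\le\sqrt{K_\varepsilon}\Big(\sum_{i\le q}h_i^2\Big)^{1/2}.\end{aligned}$$

The last step uses $h_q^2+(h_i-h_q)^2\le h_i^2$. The selection rule gives $\beta^2\sum h_i^2\le\sum_{v\in T}|\langle u,v\rangle|^2$, and maximizing over $x$ finishes the proof. ■

Note that $T$ does not depend on $R$. One incoherent family competes with every set of $q$ atoms.

**Lemma 2.4 (Removing the Selected Atoms)** *Assume the Renewal Condition, and write a given $G\perp\mathbf{span}(L)$ as $G=Uu$. Then $\|P_{L\cup S}G\|\le\|P_Su\|$ for every finite $S\subset\mathcal A$. If $\omega(a)\ne0$, then*

$$\|P_{L\cup\{a\}}G\|=\frac{|\langle G,a\rangle|}{\|a-P_La\|}=|\langle u,a\rangle|.$$

*Proof of Lemma 2.4:* Since $G\perp\mathbf{span}(L)$, the vector $P_{L\cup S}G$ is the projection of $G$ onto the span of the vectors $v-P_Lv=\omega(v)Uv$, $v\in S$. This span lies in $U\,\mathbf{span}(S)$, with equality if no $\omega(v)$ vanishes. Both claims follow because $U$ is an isometry. ■

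Our last lemma gives a convenient test for splitting.

**Lemma 2.5 (Splitting via Kernel Factorization)** *Suppose that $\int|\langle x,a_w\rangle|^2d\mu=\|x\|^2$ for all $x\in V$, and that*

$$\langle a_w,a_{w'}\rangle=\langle b_w,b_{w'}\rangle\langle c_w,c_{w'}\rangle.$$

*Suppose also that $\int|\langle y,b_w\rangle|^2d\mu\le K'\|y\|^2$ and $\int|\langle z,c_w\rangle|^2d\mu\le K''\|z\|^2$ for all $y,z$. Then $\mathcal A$ splits with $K=K'K''$, and $\operatorname{vol}(\varepsilon)\le\varepsilon^{-2}$.*

*Proof of Lemma 2.5:* Rescale $b_w$ and $c_w$ by reciprocal constants so that $K'=K''$. The map $a_w\mapsto b_w\otimes c_w$ preserves inner products, so it extends to a linear isometry $H$ on $\mathbf{span}(\mathcal A)$. Then $\check x(w)=\langle x,a_w\rangle$, and property 3 follows from the first hypothesis by polarization. The volume bound is Markov's inequality applied to $\int|\langle a,a_w\rangle|^2d\mu=1$. ■

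## 3 Main Theorem: Submodularity Ratio Bounds

**Theorem 3.1 (Submodularity Ratio Bounds)** *Let $L$ and $S$ be sets of $k$ and $s$ atoms with $\Delta(S\mid L)>0$.*

1. *Let $\mathcal A$ be any atomic set. If $S$ is $\varepsilon$-incoherent and $\|P_Lv\|\le\rho$ for all $v\in S$, then*
$$\gamma_{L,S}\ge\eta\,\frac{m_{k+s}}{\tilde M_1},\qquad\eta:=1-(s-1)\varepsilon-s\rho^2.$$

2. *Let $\mathcal A$ satisfy the Splitting Condition. With no incoherence assumption on $L$ or $S$, for every $\varepsilon\in(0,1]$,*
$$\Gamma_{L,S}(k+s,\varepsilon)\ge\frac1{K_\varepsilon}\cdot\frac{m_{k+s}}{\tilde M_1}.$$

3. *If $\mathcal A$ satisfies the Renewal Condition as well, then*
$$\Gamma_{L,S}(s,\varepsilon)\ge\frac1{K_\varepsilon}\cdot\frac{m_{k+s}}{M_{k+1}}.$$

Under the hypotheses of (1.1) we may take $\rho=\varepsilon$, which gives $\eta=(1+\varepsilon)(1-s\varepsilon)$. This factor does not depend on $k$ and is close to one as soon as $\varepsilon\ll1/s$. The factor in (1.1) needs $\varepsilon\ll1/(s(k+s)^2)$ for the same conclusion.

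In parts 2 and 3, incoherence is part of the conclusion, and $\varepsilon$ is ours to choose. For damped exponentials, $\varepsilon=1$ gives the factor $1/\pi^2$ for all $L$ and $S$.

*Proof:* Let $G=\nabla f(B^{(L)})$. In all three parts, Lemma 2.1 bounds the denominator:

$$\Delta(S\mid L)\le\frac{\|P_{L\cup S}G\|^2}{2m_{k+s}}.\tag{3.1}$$

It remains to bound the numerators.

*Part 1.* We may assume $\eta>0$. Write $S=\{v_j\}$ and $\tilde v_j=v_j-P_Lv_j$. The Gram matrix of the $v_j$ has smallest eigenvalue at least $1-(s-1)\varepsilon$, by Gershgorin's theorem. The Gram matrix of the $P_Lv_j$ is positive semidefinite with trace at most $s\rho^2$. Their difference is the Gram matrix of the $\tilde v_j$, whose smallest eigenvalue is therefore at least $\eta$.

It follows that $\sum_j|\langle z,\tilde v_j\rangle|^2\ge\eta\|z\|^2$ for all $z\in\mathbf{span}\{\tilde v_j\}$. Since $G\perp\mathbf{span}(L)$, the vector $z=P_{L\cup S}G$ lies in this span, and $\langle z,\tilde v_j\rangle=\langle G,v_j\rangle$. By Lemma 2.1,

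$$\sum_j\Delta(v_j\mid L)\ge\frac{1}{2\tilde M_1}\sum_j|\langle G,v_j\rangle|^2\ge\frac{\eta}{2\tilde M_1}\|P_{L\cup S}G\|^2.$$

Combining this with (3.1) proves the claim.

*Part 2.* Let $T$ be the output of AtomBasis$(G,k+s,\varepsilon,\beta)$, which is $\varepsilon$-incoherent. Lemma 2.1, followed by Lemma 2.3 with $R=L\cup S$, gives

$$\sum_{v\in T}\Delta(v\mid L)\ge\frac1{2\tilde M_1}\sum_{v\in T}|\langle G,v\rangle|^2\ge\frac{\beta^2}{2\tilde M_1K_\varepsilon}\|P_{L\cup S}G\|^2.$$

Combine with (3.1) and let $\beta\to1$.

*Part 3.* Write $G=Uu$, and let $T_0$ be the output of AtomBasis$(u,s,\varepsilon,\beta)$. Lemma 2.3 with $R=S$, followed by Lemma 2.4, gives

$$\sum_{v\in T_0}|\langle u,v\rangle|^2\ge\frac{\beta^2}{K_\varepsilon}\|P_Su\|^2\ge\frac{\beta^2}{K_\varepsilon}\|P_{L\cup S}G\|^2.$$

Move each atom of $T_0$ to a nearby atom with $\omega\ne0$, and call the new set $T$. Distinct atoms of $T_0$ have inner products strictly smaller than $\varepsilon$ in modulus, so $T$ is $\varepsilon$-incoherent if the moves are small. By Lemmas 2.1 and 2.4,

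$$\sum_{v\in T}\Delta(v\mid L)\ge\frac1{2M_{k+1}}\sum_{v\in T}|\langle u,v\rangle|^2.$$

Combine with (3.1), let the moves tend to zero, and let $\beta\to1$. ■

**Proposition 3.2 (Sharpness)**

1. *For $k\ge1$ and $s\ge2$, the factor $\max\{\eta,0\}$ in part 1 cannot be replaced by any larger function of $k,s,\varepsilon,\rho$.*
2. *If incoherence with $L$ is taken to mean only $|\langle u,v\rangle|\le\varepsilon$ for $u\in L$ and $v\in S$, then $\gamma_{L,S}$ can be arbitrarily small for every $\varepsilon\in(0,1)$. This holds even with $k=s=2$ and condition number one.*
3. *Part 2 has no analogue with an absolute constant for unions of two orthonormal bases, although these satisfy the Orthogonality Condition of [13].*

*Proof of Proposition 3.2:* 1. Suppose $\eta>0$. Let $L=\{u_1,\dots,u_k\}$ be orthonormal in $\mathbb R^{k+s}$. Choose $\tilde v_1,\dots,\tilde v_s\perp L$ with Gram matrix

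$$(1+\varepsilon)I-(\varepsilon+\rho^2)\mathbf 1\mathbf 1^\top,$$

whose smallest eigenvalue is $\eta$. The atoms $v_j=\rho u_1+\tilde v_j$ are unit vectors with pairwise inner products $-\varepsilon$ and $\|P_Lv_j\|=\rho$. Take $S=\{v_j\}$ and $\mathcal A=L\cup S$.

Let $y$ be the unit vector along $\sum_j\tilde v_j$, so that $\langle y,\tilde v_j\rangle^2=\eta/s$. Let $Q$ project onto the orthogonal complement of $L\cup\{y\}$. The number $\|Qv_j\|$ is positive and independent of $j$. Given $M>m>0$, define

$$f(x)=\langle y,x\rangle-\frac m2\|x\|^2-\frac{M-m}{2\|Qv_1\|^2}\|Qx\|^2.$$

Then $m_{k+s}=m$, $\tilde M_1=M$ and $B^{(L)}=0$. Components in $\mathbf{span}(L)$ only decrease $f$, so

$$\Delta(S\mid L)=\frac1{2m},\qquad\Delta(v_j\mid L)=\frac{\eta/s}{2(M-m\rho^2)},\qquad\gamma_{L,S}=\frac{\eta\,m}{M-m\rho^2}.$$

Thus $\gamma_{L,S}M/m\to\eta$ as $M/m\to\infty$. If $\eta\le0$, use the same example with $M=2m$ and with smaller $\varepsilon,\rho$ for which $\eta$ is positive and arbitrarily small.

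2. In $\mathbb R^4$, put $z=(e_1+e_2+\zeta e_4)/\sqrt{2+\zeta^2}$ with $\zeta>0$, and take

$$S=\{e_1,e_2\},\qquad L=\{e_3,\ \sqrt{1-\varepsilon^2}\,e_3+\varepsilon z\},\qquad y=e_4-\tfrac\zeta2(e_1+e_2).$$

Let $f(x)=-\frac12\|x-y\|^2$. Since $y\perp L$ and $L\cup S$ spans $\mathbb R^4$, we have $\Delta(S\mid L)\ge\frac12$. Since $\|e_j-P_Le_j\|^2\ge\frac12$, we have $\Delta(e_j\mid L)\le\zeta^2/4$ for $j=1,2$. Hence $\gamma_{L,S}\le\zeta^2$.

3. We adapt an example from [12]. Let $y=(0,1,\dots,1)/\sqrt{n-1}$, and let $O$ rotate the plane of $e_1$ and $y$ by a small angle $\zeta>0$. Take $\mathcal A=\{e_i\}\cup\{Oe_i\}$, $L=\emptyset$, $S=\{e_1,Oe_1\}$ and $f(x)=-\frac12\|x-y\|^2$. Then $g(S)=\frac12$, while each single atom gains at most $\frac12((n-1)^{-1/2}+\zeta)^2$. Let $n\to\infty$ and $\zeta\to0$. ■

## 4 Greedy Algorithms and Approximation Guarantees

We now compare greedy solutions with $g_r^*$, the supremum over all sets of $r$ atoms. As in [13], we assume oracles that compute $B^{(L)}$ and that solve the selection problems with precision $\beta$.

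### 4.1 Iterative Atom Selection

**Algorithm 2** Greedy$(\mathcal A,k,\beta)$

1. Set $L_0=\emptyset$.
2. For $t=0,\dots,k-1$, compute $G_t=\nabla f(B^{(L_t)})$. Form $L_{t+1}$ by adding an atom whose score is at least $\beta$ times the supremum of the scores.
3. Return $L_k$.

We consider two standard scores. The *OMP score* of an atom $a$ is $|\langle G_t,a\rangle|$. The *normalized score* of an atom $a\notin\mathbf{span}(L_t)$ is $|\langle G_t,a\rangle|/\|a-P_{L_t}a\|$.

**Theorem 4.1 (Approximation Guarantee for Greedy)** *Let $\mathcal A$ split with constant $K$.*

1. *With the OMP score and $\delta=\beta^2m_{k+r}/(K\tilde M_1)$,*
$$g(L_k)\ge\left(1-\min\left\{\Big(1+\frac kr\Big)^{-\delta},\ \Big(1+\frac{\delta k}{4r}\Big)^{-1}\right\}\right)g_r^*.$$

2. *If the Renewal Condition also holds, then with the normalized score,*
$$g(L_k)\ge\left(1-\exp\Big(-\frac{\beta^2}{K}\cdot\frac{m_{k+r}}{M_k}\cdot\frac kr\Big)\right)g_r^*.$$

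In particular, both scores give a constant-factor approximation after $r$ steps.

*Proof of Theorem 4.1:* Fix $S$ with $|S|\le r$, and let $R_t=g(S)-g(L_t)\le\Delta(S\mid L_t)$. It suffices to prove each bound with $g(S)$ in place of $g_r^*$. Since $R_t$ is non-increasing, we may assume $R_t>0$ for all $t\le k$.

For the OMP score, Lemma 2.1 gives

$$R_t-R_{t+1}\ge\frac{\beta^2\|G_t\|_*^2}{2\tilde M_1}.\tag{4.1}$$

Lemmas 2.1 and 2.2 give $R_t\le K(t+r)\|G_t\|_*^2/(2m_{k+r})$. Hence $R_{t+1}\le e^{-\delta/(t+r)}R_t$, and the first bound follows from $\sum_{t<k}(t+r)^{-1}\ge\log(1+k/r)$.

For the second bound, strong concavity at $B^{(S)}$ gives $\|B^{(S)}\|^2\le2g(S)/m_{k+r}$. Concavity, the relation $G_t\perp B^{(L_t)}$ and Lemma 2.2 give

$$R_t\le\operatorname{Re}\langle G_t,B^{(S)}\rangle\le\sqrt{Kr}\,\|G_t\|_*\|B^{(S)}\|.$$

With (4.1), this yields $R_t-R_{t+1}\ge\delta R_t^2/(4r\,g(S))$. Therefore $1/R_{t+1}\ge1/R_t+\delta/(4r\,g(S))$. Summing from $R_0=g(S)$ proves the bound.

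For the normalized score, write $G_t=Uu$, where $U$ belongs to $L_t$. By Lemma 2.4 and density, the supremum of the scores is $\|u\|_*$. Lemmas 2.1, 2.2 and 2.4 then give

$$R_t-R_{t+1}\ge\frac{\beta^2\|u\|_*^2}{2M_k},\qquad R_t\le\frac{\|P_Su\|^2}{2m_{k+r}}\le\frac{Kr\|u\|_*^2}{2m_{k+r}}.$$

So $R_{t+1}\le\exp\big(-\beta^2m_{k+r}/(KM_kr)\big)R_t$, and iterating finishes the proof. ■

### 4.2 Oblivious Atom Selection

The oblivious scheme of [13] selects all its atoms from the gradient at zero and fits their weights once. Its analysis there compares with the best *incoherent* solution. Lemma 2.3 removes this restriction.

**Theorem 4.2 (Approximation Guarantee for Oblivious)** *Let $\mathcal A$ split, let $T$ be the output of AtomBasis$(\nabla f(0),r,\varepsilon,\beta)$, and let $\Lambda$ be the largest eigenvalue of the Gram matrix of $T$. Then*

$$g(T)\ge\frac{\beta^2}{K_\varepsilon\Lambda}\cdot\frac{m_r}{M_r}\,g_r^*.$$

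*Proof of Theorem 4.2:* Put $G=\nabla f(0)$ and fix $S$ with $|S|\le r$. By Lemmas 2.1 and 2.3,

$$2M_r\,g(T)\ge\|P_TG\|^2\ge\frac1\Lambda\sum_{v\in T}|\langle G,v\rangle|^2\ge\frac{\beta^2}{K_\varepsilon\Lambda}\|P_SG\|^2\ge\frac{2\beta^2m_r}{K_\varepsilon\Lambda}\,g(S).\qquad■$$

We always have $\Lambda\le1+(r-1)\varepsilon$. For Gabor atoms on the line, we obtain a bound independent of $r$ below.

## 5 Applications

**Gabor atoms.** For $w=(p,\xi)\in\mathbb R^{2n}$, let

$$a_w(t)=\pi^{-n/4}e^{-|t-p|^2/2}e^{i\xi\cdot(t-p/2)}\in L^2(\mathbb R^n),\qquad d\mu=(2\pi)^{-n}dw.$$

Plancherel's theorem in $\xi$ gives $\int|\langle x,a_w\rangle|^2d\mu=\|x\|^2$, and a Gaussian integral gives

$$\langle a_w,a_{w'}\rangle=\exp\left(-\tfrac14|w-w'|^2+\tfrac i2(\xi\cdot p'-\xi'\cdot p)\right).$$

The exponent is homogeneous of degree two. So Lemma 2.5 applies with $b_w=c_w=a_{w/\sqrt2}$ and $K'=K''=2^n$, giving $K=4^n$. The set defining $\operatorname{vol}(\varepsilon)$ is a ball of radius $2\sqrt{\log(1/\varepsilon)}$, which has the measure listed in Section 1.

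For $n=1$ we also bound $\Lambda$. Put $z=(p-i\xi)/\sqrt2$. Then $d\mu=dA(z)/\pi$ and $|\langle x,a_w\rangle|^2=|F(z)|^2e^{-|z|^2}$, where $F$ is the Bargmann transform of $x$, an entire function [4]. The sub-mean value inequality for $\zeta\mapsto|F(z+\zeta)e^{-\bar z\zeta}|^2$ gives

$$(1-e^{-R^2})\,|F(z)|^2e^{-|z|^2}\le\frac1\pi\int_{|\zeta-z|<R}|F(\zeta)|^2e^{-|\zeta|^2}dA(\zeta).$$

For an $\varepsilon$-incoherent family with $\varepsilon<1$, these discs are disjoint when $R^2=\frac12\log(1/\varepsilon)$. Summing gives $\Lambda\le(1-\sqrt\varepsilon)^{-1}$. At $\varepsilon=e^{-3}$ we have $K_\varepsilon=10$, and Theorem 4.2 yields

$$g(T)\ge\frac{\beta^2}{13}\cdot\frac{m_r}{M_r}\,g_r^*\qquad\text{for every }r.$$

**Symmetric tensors.** Let $n,d\ge2$, and let $a_w=w^{\otimes d}$ for unit $w\in\mathbb C^n$, in the space of symmetric tensors. Put $N_j=\binom{j+n-1}{n-1}$, and let $\mu$ be $N_d$ times the uniform probability measure on the sphere. By Schur's lemma,

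$$\int|\langle x,w^{\otimes j}\rangle|^2d\mu=\frac{N_d}{N_j}\|x\|^2$$

for symmetric $x$ of order $j$. Take $b_w=w^{\otimes\lfloor d/2\rfloor}$ and $c_w=w^{\otimes\lceil d/2\rceil}$. For $j\ge(d-1)/2$, we have $N_d/N_j=\prod_{i=1}^{n-1}\frac{d+i}{j+i}\le2^{n-1}$. Lemma 2.5 gives $K\le4^{n-1}$ for every order $d$.

**Cauchy wavelets.** The last two examples live in $L^2(0,\infty)$. For $\lambda=\sigma+i\tau$ with $\sigma>0$, and for $p\ge0$, put

$$\phi^p_\lambda(t)=(2\sigma)^{p+1/2}\,t^pe^{-\lambda t},\qquad d\mu_0=\frac{d\tau\,d\sigma}{4\pi\sigma^2}.$$

Apply Plancherel's theorem in $\tau$ and then integrate in $\sigma$. For $p+p'>0$ this gives the iterated integral

$$\int\langle x,\phi^p_\lambda\rangle\langle\phi^{p'}_\lambda,u\rangle\,d\mu_0=\int_0^\infty x(t)\overline{u(t)}\;t^{p+p'}\int_0^\infty\nu^{p+p'-1}e^{-\nu t}\,d\nu\,dt=\Gamma(p+p')\langle x,u\rangle,\tag{5.1}$$

where $\nu=2\sigma$ and $\Gamma(\cdot)$ is the gamma function.

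On the Fourier side, the translates and dilates of the Cauchy wavelet of order $\alpha$ are $a_\lambda=\Gamma(\alpha)^{-1/2}\phi_\lambda^{(\alpha-1)/2}$. Their inner products are $\big(2\sqrt{\sigma\sigma'}/(\lambda+\overline{\lambda'})\big)^\alpha$.

For $\alpha>2$, take $\mu=(\alpha-1)\mu_0$, and let $b_\lambda=c_\lambda$ be the wavelets of order $\alpha/2$. By (5.1), Lemma 2.5 applies with $K'=K''=(\alpha-1)/(\alpha/2-1)$.

**Damped exponentials.** Here $a_\lambda=\phi^0_\lambda=\sqrt{2\sigma}\,e^{-\lambda t}$. Combinations of $r$ atoms are the impulse responses of stable linear systems with at most $r$ simple poles. We check Condition 1.5 directly, with

$$\mu=\mu_0,\qquad(Hx)(t_1,t_2)=\frac{x(t_1+t_2)}{\sqrt\pi\,(t_1t_2)^{1/4}},\qquad b_\lambda=c_\lambda=\pi^{1/4}\phi_\lambda^{1/4}.$$

1. Each $Ha_\lambda$ has rank one. Since $\int_0^t(t_1(t-t_1))^{-1/2}dt_1=\pi$, the map $H$ is an isometry.
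2. Equation (5.1) with $p=p'=\frac14$ gives $\int|\langle y,b_\lambda\rangle|^2d\mu=\pi\|y\|^2$. Thus $K=\pi^2$.
3. Integrating along $t_1+t_2=t$ gives $\check x(\lambda)=\langle x,\phi^1_\lambda\rangle$. Property 3 is then (5.1) with $(p,p')=(1,1)$ and $(1,0)$. The latter integral converges absolutely by the $L^1$ bound of Lemma 2.2, which uses only properties 1 and 2.

To compute the volume, fix $\lambda'$ and set $z=(\lambda-\lambda')/(\lambda+\overline{\lambda'})$. Then $|\langle a_\lambda,a_{\lambda'}\rangle|^2=1-|z|^2$ and $d\mu_0=dA(z)/(\pi(1-|z|^2)^2)$. Hence $\operatorname{vol}(\varepsilon)=\varepsilon^{-2}-1$.

For renewal, we use the Paley–Wiener theorem: the Laplace transform $x\mapsto\hat x$ identifies $L^2(0,\infty)$ with the Hardy space of the right half-plane. We have $\langle x,a_\lambda\rangle=\sqrt{2\sigma}\,\hat x(\bar\lambda)$. If $L=\{a_{\lambda_1},\dots,a_{\lambda_k}\}$, then $\mathbf{span}(L)^\perp$ therefore corresponds to the Hardy functions divisible by

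$$\Theta(z)=\prod_{i=1}^k\frac{z-\bar\lambda_i}{z+\lambda_i}.$$

Since $|\Theta|=1$ on the imaginary axis, multiplication by $\Theta$ defines an isometry $U$ onto this subspace. From $\langle Ux,a_\lambda\rangle=\Theta(\bar\lambda)\langle x,a_\lambda\rangle$ we obtain

$$a_\lambda-P_La_\lambda=UU^*a_\lambda=\overline{\Theta(\bar\lambda)}\;Ua_\lambda.$$

The scalar vanishes only for atoms in $L$, so Condition 1.6 holds.

As an illustration, take $f(x)=-\frac12\|x-y\|^2$, and let $E_r(y)$ be the infimum of the error in approximating $y$ by $r$ damped exponentials. Theorem 4.1 with the normalized score gives, for every $y$, $k$ and $r$,

$$\|y-P_{L_k}y\|^2\le E_r(y)^2+e^{-\beta^2k/(\pi^2r)}\|y\|^2.$$

Here the algorithm is a weak form of adaptive Fourier decomposition [10]. Its standard guarantee is an error of order $k^{-1/2}$ for targets with summable expansion coefficients. The bound above holds for every target and approaches the best $r$-pole error at a geometric rate.

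## 6 Discussion

We have determined the optimal dependence of the submodularity ratio on incoherence, and shown that several continuous atomic sets need no incoherence once replacement atoms are allowed. The example after (1.1) shows that some relaxation of $\gamma_{L,S}$ is unavoidable there.

We do not claim that the constants $K$ are optimal. Part 3 of Theorem 3.1 also uses smoothness on spans of $k+1$ atoms, whereas parts 1 and 2 need only $\tilde M_1$. We leave open whether $O(s)$ replacement atoms suffice for Gabor atoms or wavelets, which would extend linear convergence to those sets.

## References

[1] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *The Annals of Statistics*, 36(1), 2008.

[2] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. arXiv:1102.3975, 2011.

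[3] E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *The Annals of Statistics*, 46(6B), 2018.

[4] K. Gröchenig. *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[5] C. Herzet, C. Soussen, J. Idier, and R. Gribonval. Exact recovery conditions for sparse representations with partial support information. *IEEE Transactions on Information Theory*, 59(11), 2013.

[6] S. Janson, J. Peetre, and R. Rochberg. Hankel forms and the Fock space. *Revista Matemática Iberoamericana*, 3(1), 1987.

[7] R. Khanna, E. Elenberg, A. G. Dimakis, and S. Negahban. On approximation guarantees for greedy low rank optimization. arXiv:1703.02721, 2017.

[8] A. A. Pekarskii. Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. *Matematicheskii Sbornik*, 124, 1984.

[9] V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

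[10] T. Qian and Y.-B. Wang. Adaptive Fourier series: a variation of greedy algorithm. *Advances in Computational Mathematics*, 34, 2011.

[11] P. Shah, B. N. Bhaskar, G. Tang, and B. Recht. Linear system identification via atomic norm regularization. In *IEEE Conference on Decision and Control*, 2012.

[12] T. Zhang. Sparse optimization on general atomic sets: Greedy and forward-backward algorithms. arXiv:1912.11931, 2019.

[13] T. Zhang and S. Negahban. Greedy algorithms for optimization on general atomic sets. Manuscript, Yale University.
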